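# Projection-free Online Learning with Unobserved Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The delayed online Frank-Wolfe (OFW) algorithm has an unusual feature: its decisions depend only on the sequence of received gradients, and never on time stamps, the current round, or any statistic of the delays. We call such algorithms *blind*. However, the regret bound of delayed OFW is linear in the average delay $\bar d$, so we ask how well a blind algorithm can do. Our benchmark is $V\le\sqrt{2\bar dT}$, which is, up to constants, the minimax regret of a learner that knows the whole delay sequence in advance. We give a deterministic blind algorithm that uses one linear optimization per gradient and has regret $O(T^{3/4}+V\sqrt{\log T\log\log T})$ for convex losses, on all delay sequences at once. On some sequences this improves polynomially on the known bounds for unknown delays, including those that use time stamps and projections. We then prove that the factor $\sqrt{\log T\log\log T}$ is optimal for blind algorithms. Against the coarser benchmark $\sqrt{\bar dT}$, the optimal factor is $\sqrt{\log T}$.

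## 1 Introduction

In online convex optimization (OCO), a player picks decisions $\mathbf x_1,\dots,\mathbf x_T$ from a convex set $\mathcal K\subseteq\mathbb R^n$ against convex losses $f_1,\dots,f_T$, and is judged by the regret
$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$
When projecting onto $\mathcal K$ is costly, OFW (Hazan and Kale, 2012) obtains $O(T^{3/4})$ regret with one linear optimization (LO) step per round. Wan et al. (2022a) extend it to the case where the gradient of round $t$ arrives at the end of round $t+d_t-1$. Their delayed OFW has regret $O(T^{3/4}+\bar dT^{1/4})$, where $\bar d$ is the average delay.

Delayed OFW never observes the delays. It is an ordinary online algorithm, tuned for immediate feedback, that is fed the gradients as they arrive. This matters when a trainer publishes its latest model, clients use the model at times the trainer cannot see, and only gradients come back. The known algorithms with $O(\sqrt{\bar dT})$ regret cannot run there, because they set their step size from $\bar d$ or from the number of outstanding gradients (Quanrud and Khashabi, 2015; Ryabchenko et al., 2026). On the other hand, delayed OFW can suffer linear regret when $\bar d$ is of order $T^{3/4}$ (Remark 1). This raises a question: *how much must an algorithm lose if it never observes the delays?*

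We answer this question up to constant factors. Let $V$ denote the quantity that characterizes the minimax regret when the delay sequence is known in advance (Gatmiry and Schneider, 2024). Our results are as follows.

- First, a blind algorithm with $k\le T$ LO steps per gradient attains regret $O(T^{3/4}k^{-1/4}+V\sqrt{\log T\log\log T})$ on every delay sequence, in every dimension.
- Second, no blind algorithm improves the factor $\sqrt{\log T\log\log T}$, even in one dimension and with unlimited computation.
- Third, the best factor by which a blind algorithm can stay within $\sqrt{\bar dT}$ is $\Theta(\sqrt{\log T})$.
- Fourth, an algorithm that has a clock but no time stamps still loses a factor $\Omega(\sqrt{\log T})$ against $V$.

Section 2 reviews related work, and Section 3 states the algorithms and guarantees. Section 4 contains the proofs, and Section 5 lists open questions.

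## 2 Related Work

We review projection-free algorithms, delayed feedback, and the tools that we borrow.

### 2.1 Projection-free OCO Algorithms

The $T^{3/4}$ rate of OFW is now known to be optimal in high dimension (Weibel et al., 2026; Sinha, 2026; Aggarwal, 2026). In particular, with $kT$ LO steps in total, every randomized learner has worst-case regret $\Omega(T^{3/4}k^{-1/4})$ (Aggarwal, 2026). This bound also holds under delays, since a learner can simulate them.

To stay feasible, we combine two known devices: the reduction from constrained to unconstrained learning of Cutkosky and Orabona (2018), and blockwise approximate projection by Frank-Wolfe steps, as in Garber and Kretzu (2022).

### 2.2 OCO under Delayed Feedback

Weinberger and Ordentlich (2002) treat fixed delays, and Quanrud and Khashabi (2015) obtain $O(\sqrt{\bar dT})$ regret for arbitrary ones. Joulani et al. (2016) feed gradients to a base learner in arrival order and split the regret into a non-delayed term and a drift term. We use the same split. Feedback without time stamps is studied by Li et al. (2019) and Wan et al. (2022b).

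To our knowledge, the best bound for convex losses and unknown delays is
$$O\Big(\sqrt T+\min_{\mathcal Q\subseteq[T]}\Big\{|\mathcal Q|+\big(\textstyle\sum_{t\notin\mathcal Q}d_t\big)^{1/2}\Big\}\Big).\tag{1}$$
It is due to Ryabchenko et al. (2026), builds on the skipping technique of Zimmert and Seldin (2020), and uses time stamps and projections. When the delays are known in advance, Gatmiry and Schneider (2024) determine the minimax regret of every delay sequence for two experts.

### 2.3 Square Variation and Pathwise Inequalities

The iterated logarithm in our bounds comes from the square variation of Brownian motion and random walks (Taylor, 1972; Qian, 1998; Lewko and Lewko, 2015). We need a deterministic counterpart, in the spirit of the pathwise martingale inequalities of Beiglböck and Siorpaes (2015) and Rakhlin and Sridharan (2017). We build it from the cumulative-sum statistics of Page (1954). Solving a fixed-point equation to neutralize a betting strategy is the idea of defensive forecasting (Vovk et al., 2005).

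## 3 Main Results

We first fix the setting and the benchmark. We then describe a base learner and the projection-free algorithm built on it, and finally give the matching bounds.

### 3.1 Preliminaries

The horizon $T\ge2$ is known, and we make two standard assumptions. All norms are Euclidean.

**Assumption 1.** Each $f_t$ is convex, and $\|\nabla f_t(\mathbf x)\|\le G$ on $\mathcal K$.

**Assumption 2.** The set $\mathcal K$ is compact and convex, contains $\mathbf 0$, and has diameter at most $D$.

The gradient $\nabla f_t(\mathbf x_t)$ arrives at the end of round $t+d_t-1$, where $d_t\ge1$. We may assume $t+d_t-1\le T$, since truncating the delays changes no decision. Gradients arriving in the same round are delivered one by one, in an order chosen by the environment. Let $\mathbf g_i$ be the $i$-th delivered gradient, and let $\tau_t-1$ be the number of deliveries before round $t$.

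**Definition 1.** An algorithm is *blind* if it computes points $\mathbf y_i\in\mathcal K$ from $\mathbf g_1,\dots,\mathbf g_{i-1}$ and its internal randomness alone, and $\mathbf x_t=\mathbf y_{\tau_t}$ is played in round $t$.

**Definition 2.** A set of rounds is a *chain* if its intervals $I_t=\{t,\dots,t+d_t-1\}$ are pairwise disjoint. We define
$$V=\max\Big\{\sum_{t=1}^T\mu_t:\ \mu_t\ge0,\ \ \sum_{t\in C}\mu_t^2\le1\text{ for every chain }C\Big\}.$$

This is the dual program of Gatmiry and Schneider (2024). They prove that, with the delays known in advance, the minimax regret for two experts is $\Theta(V)$ with universal constants. Up to scaling, that problem is OCO on $[-1,1]$ with linear losses. Their theorem explains the benchmark, but our proofs do not rely on it.

Section 4.1 shows that, for every $\mathcal Q\subseteq[T]$,
$$\sqrt T\le V\le|\mathcal Q|+\big(2\textstyle\sum_{t\notin\mathcal Q}d_t\big)^{1/2}.\tag{2}$$
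In particular, $V\le\min\{T,\sqrt{2\bar dT}\}$.

### 3.2 A Base Learner with Small Square Variation

Write $[\![\mathbf z]\!]=\min\{\|\mathbf z\|,1\}$. The *capped square variation* $W$ of a path $\mathbf z_1,\mathbf z_2,\dots$ is defined by
$$W^2=\max_{j_0<j_1<\cdots<j_l}\ \sum_{r=1}^l[\![\mathbf z_{j_r}-\mathbf z_{j_{r-1}}]\!]^2 .$$
We will see that delays add at most about $WV$ to the regret of a blind algorithm. We therefore want a no-regret learner whose path has small $W$ on every input. Gradient descent with step size $T^{-1/2}$ fails, because it can be made to cross its domain $\Omega(\sqrt T)$ times.

Our learner monitors its own oscillations at every scale. Set
$$L=\ln(3+\log_2T),\qquad\kappa=\frac1{e^L-1},\qquad J=3+\lceil\log_4(nT)\rceil,\qquad\mathcal S=\{\pm2^{-j}:3\le j\le J\}.$$
Let $\phi$ be the continuous function that equals $0$ on $(-\infty,1]$, equals $\kappa(e^{L(a-1)}-1)$ for $a\in[1,2]$, and equals $1$ on $[2,\infty)$.

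For a scalar path with increments $h_r=z_{r+1}-z_r$ and each $\delta\in\mathcal S$, define a *counter*, starting from $a_{\delta,1}=0$, and its *overflow* $o_{\delta,r}$ by
$$\tilde a_{\delta,r+1}=a_{\delta,r}+\frac{h_r}\delta-\frac{Lh_r^2}{\delta^2},\qquad a_{\delta,r+1}=\min\{(\tilde a_{\delta,r+1})_+,2\},\qquad o_{\delta,r}=(\tilde a_{\delta,r+1}-2)_+ .\tag{3}$$
The *bet* $b_r$ and the *monitor* $U$ are
$$b_r=\sum_{\delta\in\mathcal S}\delta\,\phi(a_{\delta,r}),\qquad U=\sum_r\Big(Lh_r^2+\sum_{\delta\in\mathcal S}\delta^2o_{\delta,r}\Big).\tag{4}$$
For a path in $\mathbb R^n$, each coordinate has its own counters, $\mathbf b_r$ is the vector of bets, and $U$ is summed over the coordinates. Let $\mathbf b(\mathbf z)$ be the bet that results from appending $\mathbf z$ to the path of the current epoch.

**Algorithm 1: Base Learner**

1. **Input:** a horizon $N\le T$.
2. **Initialization:** set $\eta=1/\sqrt N$ and $\mathbf z_1=\mathbf 0$. Start an epoch by setting $\boldsymbol\theta$, $U$ and all counters to zero.
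3. **For** $j=1,\dots,N$:
   - Output $\mathbf z_j$, receive $\mathbf q_j$ with $\|\mathbf q_j\|\le1$, and add $\mathbf q_j$ to $\boldsymbol\theta$.
   - Find $\mathbf z$ such that
   $$\mathbf z=-\eta\boldsymbol\theta+\frac{\mathbf b(\mathbf z)}{128L},\tag{5}$$
   and update the counters and $U$ with the increment $\mathbf z-\mathbf z_j$.
   - If $U<256L$, set $\mathbf z_{j+1}=\mathbf z$. Otherwise, set $\mathbf z_{j+1}=\mathbf 0$, halve $\eta$, and start a new epoch.

Equation (5) splits into $n$ scalar equations. Each bet is continuous and at most $1/4$ in absolute value, so each equation has a root. Our analysis assumes exact roots. Bisection finds one more bit of all coordinates in $O(n\log(nT))$ operations, without accessing $\mathcal K$.

The bet in (5) makes oscillation profitable. When the monitor reaches its threshold, the regret of the epoch is negative enough to pay for a restart with half the step size.

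### 3.3 Blind OFW for Convex Losses

We rescale so that $G=D=1$, and group the received gradients into blocks. During each block, we approximately project the current output of Algorithm 1 onto $\mathcal K$. The *gap* of $\mathbf p\in\mathcal K$ for a target $\mathbf z$ is $\max_{\mathbf v\in\mathcal K}\langle\mathbf z-\mathbf p,\mathbf v-\mathbf p\rangle$. Each Frank-Wolfe step computes the gap of the point from which it starts.

**Algorithm 2: Blind OFW**

1. **Input:** the number $k\in[T]$ of LO steps per gradient.
2. **Initialization:** set $B=\lceil4\sqrt{T/k}\rceil$, $N=\lceil T/B\rceil$, $\epsilon=2/\sqrt{kB}$ and $\mathbf p_1=\mathbf 0$. Start Algorithm 1.
3. **For** $j=1,\dots,N$:
   - Play $\mathbf p_j$ until $B$ more gradients have been received. Let $\bar{\mathbf g}_j$ be their average.
   - After each of them, advance by $k$ steps a Frank-Wolfe run with exact line search on $\frac12\|\cdot-\mathbf z_j\|^2$, started at $\mathbf p_j$.
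   - Let $\mathbf p_{j+1}$ be the iterate with the smallest of the $kB$ computed gaps.
   - Set $\boldsymbol\nu_j=(\mathbf z_j-\mathbf p_{j+1})/\max\{\epsilon,\|\mathbf z_j-\mathbf p_{j+1}\|\}$, and send $\mathbf q_j=(\bar{\mathbf g}_j+\boldsymbol\nu_j)/2$ to Algorithm 1.

**Theorem 1.** *Let $\rho=T^{3/4}k^{-1/4}$. Under Assumptions 1 and 2, for all losses, delays and delivery orders, Algorithm 2 satisfies*
$$R(T)\le GD\left(70\rho+100V\sqrt{2L\log_2\big(1+100V\sqrt L/\rho\big)}\right).$$
*In particular, $R(T)=O\big(GD(\rho+V\sqrt{\log T\log\log T})\big)$.*

**Remark 1.** For $k=1$, the regret is $O(T^{3/4}+\sqrt{\bar dT\log T\log\log T})$. When $\bar d\le T^{3/4}$, this is $\tilde O(T^{7/8})$, whereas delayed OFW can have linear regret. Indeed, on $[-1,1]$ with $G=1$ and initial point $0$, delayed OFW plays $-T^{-3/4}$ times the sum of received gradients, clipped to $[-1,1]$. Alternate batches of $\lceil T^{3/4}\rceil$ gradients equal to $+1$ and to $-1$, each delivered at the end of its batch. Delayed OFW then loses $0$ per round in the positive batches and $1$ per round in the negative ones.

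The bound of Wan et al. (2022a) can be of smaller order than ours only when $\sqrt T/L\le\bar d\le L^2\sqrt T$, and then by a factor $O(L)$.

**Remark 2.** The gain over (1) can be polynomial. Give every $T^{1/6}$-th round the delay $T^{5/6}$, and all other rounds the delay $1$. The slow rounds split into $T^{2/3}$ chains of size $T^{1/6}$, and the others form one chain, so $V\le2T^{3/4}$. Theorem 1 gives $\tilde O(T^{3/4})$ with $k=1$. Here (1) is of order $T^{5/6}$, and the bound of delayed OFW is of order $T^{11/12}$.

### 3.4 The Price of Blindness

If only the average delay matters, the iterated logarithm can be removed. The next result is an existence statement and makes no claim of efficiency.

**Theorem 2.** *Under Assumptions 1 and 2, there is a deterministic blind algorithm with $R(T)=O(GD\sqrt{\bar dT\log T})$ for all losses, delays and delivery orders.*

Both logarithmic factors are optimal. In the next two theorems, $\mathcal K=[-1,1]$, the losses are linear with $G=1$, and the instance is fixed before the game. The constant $c>0$ is universal, and $T$ is sufficiently large.

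**Theorem 3.** *For every randomized blind algorithm:*

*(i) some instance has $\mathbb E[R(T)]\ge c\,(V+T^{4/5})\sqrt{\log T\log\log T}$;*

*(ii) some instance has $\mathbb E[R(T)]\ge c\,(\sqrt{\bar dT}+T^{4/5})\sqrt{\log T}$.*

**Theorem 4.** *Consider any randomized algorithm that knows the current round and sees the gradients arriving in each round, but not their time stamps. Some instance has $\mathbb E[R(T)]\ge c\,(V+T^{4/5})\sqrt{\log T}$.*

**Remark 3.** Theorem 1 with $k=T$ and Theorem 3(i) show that the best worst-case ratio $R(T)/(GDV)$ of a blind algorithm is $\Theta(\sqrt{\log T\log\log T})$. Since $T^{4/5}\ge\rho$, the same is true of the ratio $R(T)/(GD(\rho+V))$ for every LO budget $k$. By Theorem 4, giving the algorithm a clock could save at most a factor $O(\sqrt{\log\log T})$.

## 4 Theoretical Analysis

The upper bounds make the decisions oscillate no more than a bounded martingale does with probability $1/\mathrm{poly}(T)$. The lower bounds force every no-regret learner to follow such a martingale. In the upper bounds we take $G=D=1$.

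### 4.1 Preliminaries for the Analysis

Let $c_i$ be the round in which $\mathbf g_i$ was queried, and let $s_i=\tau_{c_i}$. A blind algorithm queried $\mathbf g_i$ at $\mathbf y_{s_i}$. By convexity, its regret against $\mathbf u\in\mathcal K$ is at most
$$\sum_{i=1}^T\langle\mathbf g_i,\mathbf y_{s_i}-\mathbf u\rangle=\sum_{i=1}^T\langle\mathbf g_i,\mathbf y_i-\mathbf u\rangle+\sum_{i=1}^T\langle\mathbf g_i,\mathbf y_{s_i}-\mathbf y_i\rangle,\tag{6}$$
with equality for linear losses.

**Lemma 1.** *Inequality (2) holds, and:*

*(a) We have $1\le s_i\le i$. A set of rounds $c_i$ is a chain if and only if the corresponding intervals $[s_i,i]$ are pairwise disjoint.*

*(b) We have $\sum_i(i+1-s_i)=\bar dT$.*

*(c) Every integer sequence with $1\le s_i\le i$ arises from some delays and delivery order.*

*Proof.* Gradient $i$ arrives before round $c_{i'}$ exactly when $i<s_{i'}$, which gives (a).

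At the start of round $t$, there are $t-\tau_t$ outstanding gradients. Hence $\sum_t(d_t-1)=\sum_t(t-\tau_t)=\sum_i(i-s_i)$, which gives (b).

For (c), sort the indices by $s_i$, let $c_i$ be the position of $i$, and put $\tau_{c_i}=s_i$. Deliver gradient $i$ at the end of the last round $t$ with $\tau_t\le i$, breaking ties by $i$. This round is at least $c_i$, and exactly the gradients $i<\tau_t$ arrive before round $t$.

The left side of (2) follows from $\mu_t=T^{-1/2}$. For the right side, fix a feasible $\mu$ and discard the rounds in $\mathcal Q$, each of which has $\mu_t\le1$. Let $n_t$ count the remaining intervals that meet $I_t$, including $I_t$ itself. Then $\sum_tn_t\le2\sum_{t\notin\mathcal Q}d_t$. As in the Caro–Wei argument, order the remaining intervals at random, and keep each one that precedes all others that it meets. The result is a chain containing $t$ with probability $1/n_t$. Thus $\sum_t\mu_t^2/n_t\le1$, and the Cauchy–Schwarz inequality finishes the proof. ∎

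### 4.2 Proof of Theorem 1

For the analysis, complete the last block with zero gradients. We use two lemmas, proved below.

**Lemma 2.** *Suppose that Algorithm 1 restarts $E$ times. Then its path satisfies $W\le100\sqrt{L(E+1)}$, and for every $\|\mathbf u\|\le1$,*
$$\sum_{j=1}^N\Big(2\langle\mathbf q_j,\mathbf z_j-\mathbf u\rangle+[\![\mathbf z_{j+1}-\mathbf z_j]\!]\Big)\le(8-2^E)\sqrt N.$$

**Lemma 3.** *Let $\Pi$ be the projection onto $\mathcal K$. For all $j\in[N]$ and $\mathbf u\in\mathcal K$,*
$$\|\mathbf p_{j+1}-\Pi(\mathbf z_j)\|\le\epsilon,\qquad\langle\bar{\mathbf g}_j,\mathbf p_{j+1}-\mathbf u\rangle\le2\langle\mathbf q_j,\mathbf z_j-\mathbf u\rangle+2\epsilon.$$

Put $\mathbf z_0=\mathbf 0$, which does not change $W$. The map $\Pi$ is nonexpansive and $\mathcal K$ has diameter at most $1$, so
$$\|\mathbf p_j-\mathbf p_{j'}\|\le[\![\mathbf z_{j-1}-\mathbf z_{j'-1}]\!]+2\epsilon.\tag{7}$$
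We have $\mathbf y_i=\mathbf p_{j(i)}$ with $j(i)=\lceil i/B\rceil$. By (7) and both lemmas, the first term on the right of (6) satisfies
$$B\sum_{j=1}^N\langle\bar{\mathbf g}_j,\mathbf p_j-\mathbf u\rangle\le B\sum_{j=1}^N\Big(\langle\bar{\mathbf g}_j,\mathbf p_{j+1}-\mathbf u\rangle+\|\mathbf p_j-\mathbf p_{j+1}\|\Big)\le(8-2^E)B\sqrt N+4\epsilon BN.$$

For the second term, set $\mu_{c_i}=[\![\mathbf z_{j(s_i)-1}-\mathbf z_{j(i)-1}]\!]$. Along a chain, the intervals $[j(s_i),j(i)]$ share at most their endpoints, by Lemma 1(a). Hence $\sum_{t\in C}\mu_t^2\le W^2$ for every chain $C$, and Definition 2 gives $\sum_t\mu_t\le WV$. By (7), the second term is at most $WV+2\epsilon T$.

The parameters satisfy $T\le BN\le6T$, $2\rho\le B\sqrt N\le\sqrt{30}\,\rho$ and $\epsilon T\le\rho$. With $A=100V\sqrt L/\rho$ and $x=E+1$, we obtain
$$R(T)\le70\rho+\rho\,(A\sqrt x-2^x).$$
Since $\sqrt x\le2^{x/2}$, the last term is positive only if $x<2\log_2A$. It is therefore at most $\rho A\sqrt{2\log_2(1+A)}$. ∎

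### 4.3 Proof of Lemma 2

The main ingredient is a deterministic inequality for arbitrary paths.

**Lemma 4.** *Consider a path in $\mathbb R^n$ with at most $T+1$ increments $\mathbf h_r$, and let $Q=\sum_r\|\mathbf h_r\|^2$. Then*
$$W^2\le32U+1\qquad\text{and}\qquad U\le32LQ+\sum_r\langle\mathbf b_r,\mathbf h_r\rangle.$$

The points output during one epoch form a path with $U<256L$. In the sum defining $W^2$, the terms inside one epoch therefore contribute at most $8192L+1$. At most $E$ terms span a restart, and each is at most $1$. Hence $W^2\le8194L(E+1)$, which proves the first claim.

Now fix an epoch with step size $\eta$, and number its inputs $\mathbf q_1,\dots,\mathbf q_m$. Let $\mathbf z_1=\mathbf 0$, and let $\mathbf z_2,\dots,\mathbf z_{m+1}$ be the solutions of (5), before any reset. With $\boldsymbol\theta_r=\sum_{r'<r}\mathbf q_{r'}$, we have
$$\eta\boldsymbol\theta_r=\frac{\mathbf b_r}{128L}-\mathbf z_r\qquad(1\le r\le m+1).$$
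Append the comparator as a final point $\mathbf z_{m+2}=\mathbf u$. Let $Q^+\ge Q$ and $U^+\ge U$ refer to the extended path. Summation by parts and Lemma 4 give
$$
\begin{aligned}
\eta\sum_{r=1}^m\langle\mathbf q_r,\mathbf z_{r+1}-\mathbf u\rangle&=-\sum_{r=1}^{m+1}\langle\eta\boldsymbol\theta_r,\mathbf h_r\rangle=\frac{\|\mathbf u\|^2-Q^+}2-\frac1{128L}\sum_{r=1}^{m+1}\langle\mathbf b_r,\mathbf h_r\rangle\\
&\le\frac12-\frac{Q^+}4-\frac{U^+}{128L}.
\end{aligned}
$$
Using $\|\mathbf q_r\|\le1$ and $\frac32\|\mathbf h_r\|\le\frac{\|\mathbf h_r\|^2}{4\eta}+\frac{9\eta}4$, we get
$$\sum_{r=1}^m\Big(\langle\mathbf q_r,\mathbf z_r-\mathbf u\rangle+\frac12\|\mathbf h_r\|\Big)\le\frac1\eta\Big(\frac12-\frac U{128L}\Big)+\frac{9\eta m}4.\tag{8}$$

Epoch $e=0,\dots,E$ has $1/\eta=2^e\sqrt N$, and each epoch with $e<E$ ends with $U\ge256L$. The right sides of (8) thus sum to at most
$$\sqrt N\Big(-\frac32(2^E-1)+\frac{2^E}2+\frac94\Big)=\Big(\frac{15}4-2^E\Big)\sqrt N.$$
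We double this bound and add at most $1$ for the capped move at each reset. Since $E\le2^E\sqrt N$, the second claim follows. ∎

### 4.4 Proof of Lemma 3

Let $m=kB\ge4$, and let $\gamma$ be the smallest computed gap. Because the diameter is at most $1$, each Frank-Wolfe step decreases the objective by at least $\min\{\gamma,1\}^2/2$. After $r\ge1$ steps, the objective is within $2/(r+2)$ of its minimum (Jaggi, 2013, Theorem 1). Taking $r=\lfloor m/2\rfloor$ and counting the remaining steps gives $\frac m4\min\{\gamma,1\}^2<\frac4m$. Hence $\gamma\le4/m=\epsilon^2$.

Write $\mathbf z=\mathbf z_j$, $\mathbf p=\mathbf p_{j+1}$ and $\boldsymbol\pi=\Pi(\mathbf z)$. Since $\langle\mathbf z-\boldsymbol\pi,\boldsymbol\pi-\mathbf p\rangle\ge0$,
$$\|\boldsymbol\pi-\mathbf p\|^2\le\langle\mathbf z-\mathbf p,\boldsymbol\pi-\mathbf p\rangle\le\epsilon^2.$$
The bound on the gap also gives
$$\langle\boldsymbol\nu_j,\mathbf z-\mathbf u\rangle\ge\frac{\|\mathbf z-\mathbf p\|^2-\epsilon^2}{\max\{\epsilon,\|\mathbf z-\mathbf p\|\}}\ge\|\mathbf z-\mathbf p\|-2\epsilon.$$
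Combining this with $\langle\bar{\mathbf g}_j,\mathbf p-\mathbf u\rangle\le\langle\bar{\mathbf g}_j,\mathbf z-\mathbf u\rangle+\|\mathbf z-\mathbf p\|$ completes the proof. ∎

### 4.5 Proof of Lemma 4

Since $[\![\mathbf z]\!]^2$ is at most the sum of $\min\{z^2,1\}$ over the coordinates $z$ of $\mathbf z$, it suffices to treat a scalar path, with $1/n$ in place of the additive $1$.

*The first inequality.* Consider a time interval $I$ over which the path moves by $\Delta$, and let $U(I)$ be the part of (4) contributed by the increments in $I$. If $|\Delta|<4\cdot2^{-J}$, then $\Delta^2\le1/(4nT)$. All such intervals of a partition together contribute at most $1/n$.

Otherwise, take the $\delta\in\mathcal S$ of largest modulus with $\Delta/\delta\ge4$. Then $\min\{\Delta^2,1\}\le64\delta^2$. Sum the inequality $a_{\delta,r+1}+o_{\delta,r}\ge\tilde a_{\delta,r+1}$ over $I$. Since the counter stays in $[0,2]$,
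$$2+\sum_{r\in I}o_{\delta,r}\ge4-\frac L{\delta^2}\sum_{r\in I}h_r^2.$$
Hence $2\delta^2\le U(I)$, and $\min\{\Delta^2,1\}\le32U(I)$. Summing over the partition proves the claim.

*The second inequality.* Let $\psi(a)=\int_0^a\phi$, and define
$$e_{\delta,r}=\delta^2\big(\psi(\tilde a_{\delta,r+1})-\psi(a_{\delta,r})\big)-\delta\,\phi(a_{\delta,r})\,h_r.$$
We have $\psi(\tilde a_{\delta,r+1})=\psi(a_{\delta,r+1})+o_{\delta,r}$ and $\psi\ge0=\psi(0)$. Telescoping gives
$$U\le LQ+\sum_rb_rh_r+\sum_{\delta,r}e_{\delta,r}.\tag{9}$$
Let $\Gamma=\sum_r|h_r|$. We bound $e_{\delta,r}$ in three ways.

1. Always, $e_{\delta,r}\le|\delta||h_r|$. Indeed, $\psi(\tilde a_{\delta,r+1})\le\psi(a_{\delta,r}+h_r/\delta)$ and $0\le\phi\le1$.

2. If $|\delta|\ge\Gamma$, then $e_{\delta,r}=0$. In this case $a_{\delta,r}$ and $\tilde a_{\delta,r+1}$ never exceed $1$.

3. If $|\delta|\ge5L|h_r|$, then $e_{\delta,r}\le L\kappa h_r^2$. To see this, put $a=a_{\delta,r}$, $x=h_r/\delta$ and $w=x-Lx^2$, so that $|w|\le1.2|x|$ and $L|w|\le0.24$. Almost everywhere, $0\le\phi'\le L(\phi+\kappa)$, so $\ln(\phi+\kappa)$ is $L$-Lipschitz. Taylor's formula and $\frac12e^{0.24}(1.2)^2<1$ give
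$$
\begin{aligned}
\psi(a+w)-\psi(a)&\le\phi(a)w+\tfrac L2e^{L|w|}(\phi(a)+\kappa)w^2\\
&\le\phi(a)(x-Lx^2)+L(\phi(a)+\kappa)x^2=\phi(a)x+L\kappa x^2.
\end{aligned}
$$

For any $y>0$, the moduli of the scales with $|\delta|\le y$ sum to at most $4y$. By the first bound, the pairs $(\delta,r)$ with $|\delta|<5L|h_r|$ contribute at most $20LQ$. Likewise, the pairs with $|\delta|\le\Gamma/(T+1)$ contribute at most $4\Gamma^2/(T+1)\le4Q$.

By the second bound, every other nonzero term has $\Gamma/(T+1)<|\delta|<\Gamma$. There are at most $2(2+\log_2T)=2/\kappa$ such scales, so the third bound limits these terms to $2LQ$ in total. Substituting into (9) and using $L\ge1$ gives $U\le27LQ+\sum_rb_rh_r$. ∎

### 4.6 Proof of Theorem 2

We use the standard passage to a Bayesian problem (see, e.g., Bubeck et al., 2015). An instance consists of $(\mathbf g_i)$, $(s_i)$ and $\mathbf u$. Put $\Lambda=\sum_i(i+1-s_i)$, which equals $\bar dT$ by Lemma 1(b). Consider the payoff
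$$\sum_i\langle\mathbf g_i,\mathbf y_{s_i}-\mathbf u\rangle-C\sqrt{\Lambda\ln T}.$$
The deterministic blind algorithms form a product of copies of $\mathcal K$. This set is convex and compact in the product topology, and the payoff is affine and continuous on it. By the minimax theorem (Sion, 1958), it suffices to make the expected payoff nonpositive under each finitely supported distribution of instances.

Take $\mathbf y_i=\mathbb E[\mathbf u\mid\mathbf g_1,\dots,\mathbf g_{i-1}]$, and keep this martingale constant after $i=T+1$. Since $\mathbb E\langle\mathbf g_i,\mathbf u\rangle=\mathbb E\langle\mathbf g_i,\mathbf y_{i+1}\rangle$, the sum in the payoff has expectation at most $\mathbb E[S]$, where
$$S=\sum_i\|\mathbf y_{s_i}-\mathbf y_{i+1}\|\le T.$$
It is enough to show that $S=O(\sqrt{\Lambda\ln T})$ with probability at least $1-1/T$.

Fix $\lambda\in[2T]$. Let $t_0=1$, and let $t_{j+1}$ be the first $t>t_j$ with
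$$\max_{t_j\le r\le t}\|\mathbf y_r-\mathbf y_{t_j}\|\le(t-t_j)/\lambda.$$
Let $\omega_j$ be this maximum at $t=t_{j+1}$, and let $\ell_j=t_{j+1}-t_j$. By minimality, $(\ell_j-1)/\lambda\le\omega_j\le\ell_j/\lambda$.

The $i$-th term of $S$ is at most the sum of $2\omega_j$ over the blocks $[t_j,t_{j+1}]$ that overlap $[s_i,i+1]$ in more than a point. Those with $\ell_j\le i+1-s_i$ have total length at most $3(i+1-s_i)$, so they contribute at most $6(i+1-s_i)/\lambda$. A given block overlaps at most $2\ell_j$ intervals shorter than itself. If it overlaps any, then $\ell_j\ge2$ and hence $\ell_j\le2\lambda\omega_j$. Therefore
$$S\le\frac{6\Lambda}\lambda+8\lambda\sum_j\omega_j^2.\tag{10}$$

By Doob's $L^2$ inequality and the orthogonality of martingale increments, $\sum_{j'\ge j}\omega_{j'}^2$ has conditional expectation at most $4$ at time $t_j$. Group the terms $\omega_j^2\le1$ consecutively, closing a group as soon as its sum reaches $8$. Given the past, each new group closes with probability at most $1/2$. Hence $\Pr(\sum_j\omega_j^2\ge9r)\le2^{-r}$ for every integer $r\ge1$.

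By a union bound, with probability at least $1-1/T$ we have $\sum_j\omega_j^2=O(\ln T)$ for all $\lambda\in[2T]$. Taking $\lambda=\lceil\sqrt{\Lambda/\ln T}\rceil$ in (10) completes the proof. ∎

### 4.7 Proof of Theorem 3

For linear losses fixed in advance, replacing each decision by its expectation preserves the expected regret. We may therefore assume that the algorithm is deterministic.

For an integer $H\in[T/2,T]$, define the following parameters, with $N$ no longer denoting the number of blocks:
$$M=\lfloor T^{1/40}\rfloor^2,\qquad\ell=\Big\lfloor\frac{\log_4M}4\Big\rfloor,\qquad N=\ell M,\qquad P=\Big\lfloor\frac H{N+1}\Big\rfloor,\qquad\alpha=\frac1{4\sqrt M}.$$
Then $\ell=\Theta(\log T)$ and $P=\Theta(T^{19/20}/\log T)$. For $j=0,\dots,N$, *stage* $j$ consists of the indices $jP+1,\dots,(j+1)P$.

**Lemma 5.** *Suppose that a deterministic learner $(y_i)$ has non-delayed regret at most $T^{5/6}$ on every sequence in $[-1,1]^H$. Then there are $g\in[-1,1]^H$ and $u,m_0,\dots,m_N\in[-1,1]$ with the following properties.*

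*(a) All steps satisfy $|m_j-m_{j-1}|=\alpha$, and some $j_0<\dots<j_l$ satisfy*
$$Z^2:=\sum_{r=1}^l(m_{j_r}-m_{j_{r-1}})^2\ge\frac\ell{16}\ln\ln M.$$

*(b) We have $\sum_{i=1}^Hg_i(y_i-u)\ge-4M^{1/4}T^{5/6}$.*

*(c) Call an index $i$ in stage $j$ accurate if $|y_i-m_j|\le\alpha/4$. For each sign $\sigma$, every stage has at least $P/4$ accurate indices with $\sigma g_i\ge1/4$.*

If the non-delayed regret exceeds $T^{5/6}$ on some sequence, both claims hold with $d_t=1$ for all $t$. Otherwise, apply Lemma 5 with $H=T$. A blind algorithm produces the same points $y_i$ whatever the $s_i$ are, and Lemma 1(c) lets us choose the $s_i$ freely.

Start from $s_i=i$ for all $i$. For $j'<j$ with $m_{j'}\ne m_j$, we *link* an index of stage $j$ to stage $j'$ as follows. Take an accurate index $i$ in stage $j$ with $\operatorname{sign}(m_{j'}-m_j)\,g_i\ge1/4$, and let $s_i$ be an accurate index in stage $j'$. Since $|m_{j'}-m_j|\ge\alpha$, this adds to (6) the amount
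$$g_i(y_{s_i}-y_i)\ge\tfrac14\big(|m_{j'}-m_j|-\alpha/2\big)\ge\tfrac18|m_{j'}-m_j|.\tag{11}$$

*Part (i).* We may assume that every $\Delta_r=|m_{j_r}-m_{j_{r-1}}|$ is nonzero. Link $w_r=\lceil P\Delta_r/16\rceil$ indices of stage $j_r$ to stage $j_{r-1}$. This is possible because $P\alpha\ge16$ gives $w_r\le P\Delta_r/8\le P/4$. By (6), (11) and Lemma 5(b),
$$R(T)\ge PZ^2/128-4M^{1/4}T^{5/6}\ge PZ^2/256.$$

To bound $V$, fix a feasible $\mu$. The unlinked indices form a chain, so they contribute at most $\sqrt T$. Let $\mu_r^*$ be the largest weight in the $r$-th linked group. Taking one index from each even group gives a chain, and so does taking one from each odd group. Hence $\sum_r(\mu_r^*)^2\le2$, and
$$V\le\sqrt T+\sum_rw_r\mu_r^*\le\sqrt T+\frac{\sqrt2}8PZ.$$
Thus $V+T^{4/5}\le PZ$ for large $T$. Part (i) follows from $Z=\Omega(\sqrt{\log T\log\log T})$.

*Part (ii).* Instead, link $\lfloor P/4\rfloor$ indices of each stage $j\ge1$ to stage $j-1$. Since $N\alpha=\sqrt{N\ell}/4$, the regret is $\Omega(P\sqrt{N\ell})$. Each linked index has $i-s_i\le2P$, so Lemma 1(b) gives $\bar dT\le T+NP^2/2$. Hence $\sqrt{\bar dT}+T^{4/5}=O(P\sqrt N)$, which proves the claim. ∎

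### 4.8 Proof of Lemma 5

We use the following result.

**Lemma 6** (Lewko and Lewko, 2015, Theorem 2, for random signs). *Let $S_0,\dots,S_M$ be a simple random walk. As $M\to\infty$,*
$$\frac{\max_{j_0<\dots<j_l}\sum_r(S_{j_r}-S_{j_{r-1}})^2}{2M\ln\ln M}\to1\quad\text{in probability.}$$

Let $(m_j)$ be a simple random walk with step $\alpha$, started at $0$ and stopped at $\pm1$. Since $1/\alpha$ is an integer, it is a martingale in $[-1,1]$. Split its $N$ steps into $\ell$ segments of length $M$.

By Kolmogorov's inequality, an unstopped segment stays at distance less than $1/2$ from its start with probability at least $3/4$. By Lemma 6, it has a partition whose squared increments sum to at least $\frac1{16}\ln\ln M$ with probability at least $3/4$. Both events are invariant under reflection. So with probability at least $1/4$, both occur and the net displacement has a prescribed weak sign.

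In each segment, we prescribe the sign opposite to that of its starting point. If all segments succeed, each one starts in $[-1/2,1/2]$, the walk is never stopped, and (a) holds. This has probability at least $4^{-\ell}\ge M^{-1/4}$.

Let $\xi_i$ be independent random signs, independent of the walk. Set $u=m_N$ and
$$g_i=\frac{\xi_i}2+\frac{y_i-m_j}4\qquad\text{for }i\text{ in stage }j,$$
with $g_i=0$ after the last stage. Then $|g_i|\le1$. Define
$$X=\sum_ig_i(y_i-u),\qquad Y=\sum_j\ \sum_{i\text{ in stage }j}(y_i-m_j)^2.$$
The sign $\xi_i$ is independent of $(y_i,u)$. For $i$ in stage $j$, the point $y_i$ is determined by the signs and $m_0,\dots,m_j$, and given these, $u$ has mean $m_j$. Therefore $\mathbb E[X]=\mathbb E[Y]/4\ge0$.

By assumption, $X\le T^{5/6}$ always. Markov's inequality, applied to $Y$ and to $T^{5/6}-X$, shows that each of
$$Y\le16M^{1/4}T^{5/6},\qquad X\ge-4M^{1/4}T^{5/6}$$
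fails with probability at most $M^{-1/4}/4$. By Hoeffding's inequality, every stage contains at least $P/3$ signs of each kind, except with probability at most $2(N+1)e^{-P/18}\le M^{-1/4}/4$.

Some outcome therefore satisfies (a) and all three of these conditions. Property (b) holds for it. The number of inaccurate indices is at most $16Y/\alpha^2=O(M^{5/4}T^{5/6})=o(P)$, and every accurate index has $\xi_ig_i\ge1/4$. This gives (c). ∎

### 4.9 Proof of Theorem 4

Again we may assume that the algorithm is deterministic. Let $w=\lfloor T^{5/6}/\ln T\rfloor$ and $H=T-w$. We use only instances with one arrival pattern: nothing arrives in the first $w$ rounds, $g_i$ arrives at the end of round $w+i$ for $i\in[H]$, and $w$ zero gradients arrive after the last decision. The decision in round $w+i$ is then a fixed function $y_i$ of $g_1,\dots,g_{i-1}$.

First, let the first $w$ rounds have zero losses and let all later feedback be immediate. Then $V\le w+\sqrt T$. If the regret exceeds $T^{5/6}$ for some $g$, the theorem follows.

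Otherwise, Lemma 5 applies. In each stage $j$, choose a set $A_j$ of $w$ accurate indices, requiring $\operatorname{sign}(m_{j-1}-m_j)\,g_i\ge1/4$ when $j\ge1$. Assign the gradients to rounds as follows:

- The gradients indexed by $A_0$ come from the first $w$ rounds.
- For $j\ge1$, those indexed by $A_j$ come from the rounds $w+A_{j-1}$.
- The final zero gradients come from the rounds $w+A_N$.
- Every other gradient is immediate.

The algorithm observes exactly the same feedback as before. By (11) and Lemma 5(b),
$$R(T)\ge\frac{Nw\alpha}8-2w-4M^{1/4}T^{5/6}=\Omega(w\sqrt{N\ell}),$$
because the first term has order $\sqrt M\,T^{5/6}$.

The immediate rounds form a chain, and the first and last groups contribute at most $2w$ to $V$. Splitting the other $N$ groups by parity, as in Section 4.7, gives $V\le\sqrt T+2w+w\sqrt{2N}$. Hence $V+T^{4/5}=O(w\sqrt N)$, and the claim follows from $\ell=\Theta(\log T)$. ∎

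## 5 Conclusion and Future Work

We have determined the cost of never observing the delays in OCO with convex losses. It is a factor $\Theta(\sqrt{\log T\log\log T})$ against a learner that knows the whole delay sequence, and a factor $\Theta(\sqrt{\log T})$ against the benchmark $\sqrt{\bar dT}$. The first factor is attained with one LO step per gradient, up to the unavoidable additive $T^{3/4}$.

Two gaps remain. Theorem 2 is non-constructive, and we do not have an efficient algorithm that attains its bound. For algorithms with a clock but no time stamps, our results place the cost between $\sqrt{\log T}$ and $\sqrt{\log T\log\log T}$, and its exact order is open.
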